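# Page's Sequential Procedure in Time Series Regression: Exact Limit Laws and the Critical Boundary Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fremdt (2015) showed that Page's CUSUM statistic for the open-end monitoring of a linear regression converges to a functional of a Wiener process when the boundary exponent $\gamma$ is fixed and smaller than $1/2$. The quantiles of this functional have so far been simulated. We determine its distribution for every $\gamma\in[0,1/2)$, for one-sided and two-sided detectors. For $\gamma=0$ the two-sided tail probability is $2\{1-\Phi(c)+\varphi(c)/c\}$, with an error below $2\cdot10^{-7}$ at the usual levels. We also extend the limit theorem to the closed interval $[0,1/2]$ and to exponents that depend on the training size $m$. At $\gamma=1/2$ a Gumbel law appears. The fixed-exponent critical values are asymptotically exact if and only if $(1/2-\gamma)\log m\,\log\log m\to\infty$.

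## 1. Introduction

A regression model fitted to historical data is usually applied to observations that arrive later. One then needs a rule that signals a change in the coefficients and keeps the probability of a false alarm at a prescribed level. Chu, Stinchcombe and White (1996), Horváth et al. (2004) and Aue et al. (2006) built such rules from cumulative sums (CUSUMs) of residuals. Fremdt (2015) used an idea of Page (1954) to make them less dependent on the time of change. His main theorem gives the null limit of the resulting statistic for a boundary with fixed exponent $\gamma\in[0,1/2)$.

That theorem has since been carried over to estimating functions (Kirch and Weber, 2018), U-statistics (Kirch and Stoehr, 2022) and random coefficient autoregressions (Horváth and Trapani, 2023). Kutta and Dörnemann (2025) and Bastian and Kutta (2025) obtain short delays with other statistics, which weight the length of the window.

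To our knowledge, two questions about Page's statistic itself have remained open. The first is the distribution of the limit. For $\gamma=0$ a formula exists for the ordinary CUSUM and for the detector of Gösmann, Kley and Dette (2021), but none has been available for Page's detector. The second is the case $\gamma=1/2$, which gives the fastest reaction to early changes within this family. For the ordinary CUSUM, limits of the type found by Darling and Erdős (1956) were proved by Horváth, Kokoszka and Steinebach (2007) and Horváth and Trapani (2023). The latter treat Page's detector only for $\gamma<1/2$.

We answer both questions and describe the transition between $\gamma<1/2$ and $\gamma=1/2$. This requires the probability that the range of a Wiener process with drift crosses a moving boundary. The closest probabilistic work concerns constant boundaries (Salminen and Vallois, 2007) and linear boundaries for reflected Brownian motion without drift (Salminen and Yor, 2011).

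Our tools are classical. When one side of a two-sided CUSUM chart signals, the other is at zero (van Dobben de Bruyn, 1968). We observe that this persists for increasing boundaries. We combine it with the martingales of Kennedy (1976) and Shepp (1967), and with the integral equation method of Buonocore, Nobile and Ricciardi (1987) and Durbin (1992).

Section 2 describes the model and Section 3 states the results. Section 4 gives critical values, and Section 5 contains the proofs.

## 2. Model description and assumptions

Let
$$y_i=\mathbf x_i^T\boldsymbol\beta_i+\varepsilon_i,\qquad i\ge1,$$
with $\boldsymbol\beta_i=\boldsymbol\beta_0\in\mathbb R^p$ for $i\le m$. Under $H_0$ this equality holds for all $i$. Under $H_A$ it holds for $i<m+k^*$, and $\boldsymbol\beta_i=\boldsymbol\beta_0+\boldsymbol\Delta$ afterwards. Here $\boldsymbol\Delta\ne\mathbf0$ is fixed and $k^*\ge1$ may depend on $m$.

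The estimators $\hat{\boldsymbol\beta}_m$ and $\hat\sigma_m$ use the first $m$ observations, and $\hat\varepsilon_i=y_i-\mathbf x_i^T\hat{\boldsymbol\beta}_m$. We assume the following.

**(B.1)** $\{\mathbf x_i\}$ is strictly stationary, and $n^{-1}\sum_{i\le n}\mathbf x_i\to\mathbf d$ a.s. for a constant vector $\mathbf d$.

**(B.2)** There are $\sigma>0$, $\xi\in(0,1/2)$ and, for each $m$, independent Wiener processes $W_{0,m},W_{1,m}$ with
$$\sup_{k\ge1}k^{-\xi}\Big|\sum_{i=m+1}^{m+k}\varepsilon_i-\sigma W_{1,m}(k)\Big|=O_P(1),\qquad \sum_{i=1}^m\varepsilon_i-\sigma W_{0,m}(m)=O_P(m^\xi).$$

**(B.3)** $\hat{\boldsymbol\beta}_m-\boldsymbol\beta_0=O_P(m^{-1/2})$, $\sum_{i\le m}\hat\varepsilon_i=0$ and $\hat\sigma_m-\sigma=o_P(1)$.

Conditions (B.2) and (B.3) are those used by Fremdt (2015), who lists time series satisfying (B.2). The residuals sum to zero for least squares with an intercept. Condition (B.1) follows from his stationarity and moment assumptions by the Borel–Cantelli lemma. We do not need independence of regressors and errors.

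When the exponent approaches $1/2$ we also assume

**(B.4)** $\hat\sigma_m-\sigma=o_P(1/\log\log m)$.

## 3. Sequential testing procedures and asymptotic results

Put $\hat Q(m,k)=\sum_{m<i\le m+k}\hat\varepsilon_i$. Page's one-sided and two-sided detectors are
$$\hat Q_1(m,k)=\max_{0\le i\le k}\big(\hat Q(m,k)-\hat Q(m,i)\big),\qquad \hat Q_2(m,k)=\max_{0\le i\le k}\big|\hat Q(m,k)-\hat Q(m,i)\big|.$$
Throughout, $\nu\in\{1,2\}$ is the number of sides. The downward one-sided detector is covered by a change of sign. Define
$$u_\gamma(t)=t^\gamma(1+t)^{1-\gamma},\qquad g_\gamma(m,k)=\sqrt m\,u_\gamma(k/m),\qquad T_\nu(m,\gamma)=\frac1{\hat\sigma_m}\sup_{k\ge1}\frac{\hat Q_\nu(m,k)}{g_\gamma(m,k)}.$$
The procedure with critical value $c$ stops at the first $k$ with $\hat Q_\nu(m,k)>c\,\hat\sigma_m g_\gamma(m,k)$. It raises an alarm exactly when $T_\nu(m,\gamma)>c$.

For a path $X$ let
$$D_1X(t)=\sup_{0\le s\le t}\big(X(t)-X(s)\big),\qquad D_2X=\max\{D_1X,D_1(-X)\}.$$
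Let $W$ be a Wiener process, $Z$ an independent standard normal variable, and $X_\mu(t)=W(t)+\mu t$. For $\gamma<1/2$, let $F_{\nu,\gamma}$ be the distribution function of
$$L_\nu(\gamma)=\sup_{t>0}D_\nu X_Z(t)/u_\gamma(t).$$
The process $X_Z$ has the law of $(1+t)W(t/(1+t))$, so
$$F_{2,\gamma}(c)=P\Big(\sup_{0<t<1}\sup_{0\le s\le t}\frac1{t^\gamma}\Big|W(t)-\frac{1-t}{1-s}W(s)\Big|\le c\Big).$$
This is the limit in Theorem 1 of Fremdt (2015), and $F_{1,\gamma}$ is the limit in his Theorem 2.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Further, $\bar\Phi=1-\Phi$, $\varphi_h(x)=h^{-1/2}\varphi(x/\sqrt h)$ and $\psi(c)=c\varphi(c)$.

**Theorem 1.** *Assume $H_0$ and (B.1)–(B.3). Let $\gamma_m\in[0,1/2]$ with $\gamma_m\to\gamma$, and put $\delta_m=1/2-\gamma_m$.*

*a) If $\gamma<1/2$, then $F_{\nu,\gamma}$ is continuous and $P(T_\nu(m,\gamma_m)\le c)\to F_{\nu,\gamma}(c)$ uniformly in $c$.*

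*b) If $\gamma=1/2$ and (B.4) holds, then*
$$\sup_{c\ge1}\Big|P\big(T_\nu(m,\gamma_m)\le c\big)-\exp\Big(-\nu\,\frac{\Phi(cm^{\delta_m})-\Phi(c)}{\delta_m}\Big)\Big|\to0.$$
*For $\delta_m=0$ the fraction is read as $\psi(c)\log m$.*

Part a) is a routine extension of Fremdt's theorems. Part b) is new and places no restriction on the speed of $\gamma_m\to1/2$. It yields the limit at the endpoint and the exact range of the fixed-exponent approximation.

**Theorem 2.** *Assume $H_0$ and (B.1)–(B.4).*

*a) Let $A_m=(2\log\log m)^{1/2}$ and $B_m=2\log\log m+\frac12\log\log\log m-\frac12\log\pi$. For all real $x$,*
$$P\big(A_mT_\nu(m,1/2)-B_m\le x\big)\to\exp(-\nu e^{-x}).$$

*b) Let $0<\delta_m\to0$ and $\delta_m\log m\,\log\log m\to\kappa\in[0,\infty]$. If $F_{\nu,\gamma_m}(c_m)=1-\alpha$ with $0<\alpha<1$, then*
$$P\big(T_\nu(m,\gamma_m)>c_m\big)\to1-(1-\alpha)^{1-e^{-2\kappa}}.$$

The limit in b) equals $\alpha$ only for $\kappa=\infty$.

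We next evaluate $F_{\nu,\gamma}$, starting with $\gamma=0$. Write $(z)_n=z(z+1)\cdots(z+n-1)$ and $(z)_0=1$. On $\mathcal E=\{(\theta,w):|\theta|<1,\ w\ge2-\theta\}$ define a function $f_c$ and an operator $\mathcal A$ by
$$f_c(\theta,w)=\frac{2w}{w+\theta}\,\varphi(cw),$$
$$\mathcal Af(\theta,w)=\frac{w-\theta}{w+\theta}\,f(\theta,w+2)+\frac{2w}{w+\theta}\,f\Big(-\theta,\,1+\sqrt{w^2+1+2\theta}\Big).\tag{1}$$

**Theorem 3.** *For every $c>0$,*
$$1-F_{1,0}(c)=\bar\Phi(c)+c\sum_{n\ge1}\frac{(-1)^{n-1}}{n!}\int_0^\infty(z)_{n-1}\,(2n-1+z)\,\varphi\big(c(2n-1+z)\big)\,dz,\tag{2}$$
$$1-F_{2,0}(c)=2\bar\Phi(c)+2c\sum_{n\ge0}(-1)^n\int_{-1}^1\mathcal A^nf_c(\theta,2-\theta)\,d\theta.\tag{3}$$
*Both series converge absolutely, and their partial sums give upper and lower bounds in turn. In particular, for $c\ge1$,*
$$0\le\nu\Big(\bar\Phi(c)+\frac{\varphi(c)}c\Big)-\big(1-F_{\nu,0}(c)\big)\le\begin{cases}\bar\Phi(3c)/(2c^2),&\nu=1,\\ 16\,\varphi(3c),&\nu=2.\end{cases}\tag{4}$$

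For $\gamma>0$ the terms of the series are iterated integrals. Let $b=cu_\gamma$. For $0\le s<t$, with $h=t-s$ and $y=b(t)$, put
$$\begin{aligned}K_\mu(s,x;t)={}&\Big(\frac{y-x}h-b'(t)\Big)\varphi_h(y-x-\mu h)\\&+e^{2\mu y}\Big\{\Big(\frac{y+x}h-b'(t)-2\mu\Big)\varphi_h(y+x+\mu h)+2\mu\big(\mu+b'(t)\big)\bar\Phi\Big(\frac{y+x+\mu h}{\sqrt h}\Big)\Big\}.\end{aligned}\tag{5}$$
For $\nu=2$ let $I_2=(-c,c)$, $\mathbf 1=(1,1)^T$ and
$$\mathbf a(t)=\big(K_\mu(0,0;t),\,K_{-\mu}(0,0;t)\big),\qquad \mathbf K(s,t)=\begin{pmatrix}K_\mu(s,b(s);t)&K_{-\mu}(s,0;t)\\K_\mu(s,0;t)&K_{-\mu}(s,b(s);t)\end{pmatrix}.$$
For $\nu=1$ let $I_1=(-\infty,c)$ and keep only the first entry of $\mathbf1$, $\mathbf a$ and $\mathbf K$.

**Theorem 4.** *For $0\le\gamma<1/2$ and $c>0$,*
$$1-F_{\nu,\gamma}(c)=\nu\bar\Phi(c)+\int_{I_\nu}\varphi(\mu)\sum_{n\ge1}(-1)^{n-1}J_n(\mu)\,d\mu,$$
*where*
$$J_n(\mu)=\int_{0<t_1<\dots<t_n<\infty}\mathbf a(t_1)\mathbf K(t_1,t_2)\cdots\mathbf K(t_{n-1},t_n)\mathbf 1\;dt_1\cdots dt_n.$$
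*For each $\mu\in I_\nu$ these integrals converge absolutely and $|J_n(\mu)|^{1/n}\to0$.*

Theorems 3 and 4 concern only the limit. They therefore also apply to Fremdt's Page detectors for squared residuals, and to the open-end limit in Theorem 3.6 of Horváth and Trapani (2023).

The last result shows what is gained at $\gamma=1/2$.

**Theorem 5.** *Assume $H_A$, (B.1)–(B.3) and $\mathbf d^T\boldsymbol\Delta\ne0$. Let $\tau(m)$ be the two-sided stopping time with $\gamma=1/2$ and critical value $(x+B_m)/A_m$, where $x$ is fixed. Then $P(\tau(m)<\infty)\to1$. If $k^*=O(m)$, then*
$$(\tau(m)-k^*)^+=O_P\big(\log\log m+\sqrt{k^*\log\log m}\big).$$

For fixed $\gamma<1/2$ the delay after an early change has order $m^{(1-2\gamma)/(2-2\gamma)}$; see Fremdt (2014).

## 4. Critical values

By (4), critical values for $\gamma=0$ can be computed from
$$\bar\Phi(c)+\varphi(c)/c=\alpha/\nu.\tag{6}$$
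For the values of $\alpha$ below, the root of (6) has asymptotic level within $2\cdot10^{-7}$ of $\alpha$. The table compares the roots with the simulated values of Fremdt (2015).

| $\alpha$ | 0.010 | 0.025 | 0.050 | 0.100 |
|---|---|---|---|---|
| one-sided, from (6) | 2.5961 | 2.2695 | 1.9979 | 1.6995 |
| one-sided, simulated | 2.5955 | 2.2564 | 1.9897 | 1.6924 |
| two-sided, from (6) | 2.8235 | 2.5195 | 2.2695 | 1.9979 |
| two-sided, simulated | 2.8262 | 2.5188 | 2.2599 | 1.9914 |

For $\gamma_m\to1/2$, Theorem 1 b) shows that asymptotic level $\alpha$ is attained by the root $c\ge1$ of
$$\nu\,\frac{\Phi(cm^{\delta_m})-\Phi(c)}{\delta_m}=-\log(1-\alpha).$$

## 5. Proofs

The letter $C$ denotes constants that may change from line to line. We use the following facts about $Y=D_1X_\mu$, which is reflected Brownian motion with drift $\mu$ (Harrison, 1985).

- If $f$ is smooth, $f_t+\mu f_y+\frac12f_{yy}=0$ and $f_y(t,0)=0$, then $f(t,Y(t))$ is a local martingale.
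- For $\mu=0$, the process $Y$ has the law of $|W|$ (Lévy's theorem).
- $Y$ is strong Markov in the filtration of $W$, with
$$q(h;x,y):=P\big(Y(t+h)>y\mid Y(t)=x\big)=\bar\Phi\Big(\frac{y-x-\mu h}{\sqrt h}\Big)+e^{2\mu y}\bar\Phi\Big(\frac{y+x+\mu h}{\sqrt h}\Big).\tag{7}$$

### 5.1 Proof of Theorem 1

Put $\Gamma_m(t)=\hat Q(m,\lfloor mt\rfloor)/(\sigma\sqrt m)$, $W(t)=m^{-1/2}W_{1,m}(mt)$ and $Z=-m^{-1/2}W_{0,m}(m)$. The law of $(W,Z)$ does not depend on $m$. Since $u_\gamma$ is increasing,
$$\frac{\hat\sigma_m}\sigma\,T_\nu(m,\gamma)=\sup_{t\ge1/m}\frac{D_\nu\Gamma_m(t)}{u_\gamma(t)}.\tag{8}$$
Note that $u_\gamma(t)$ decreases in $\gamma$ and that $u_\gamma(t)\ge\max(t,t^\gamma)$.

**Lemma 1.** *There are $C_m=O_P(1)$ and, for each $\epsilon>0$, $\eta_m(\epsilon)=o_P(1)$ such that for all $t\ge1/m$*
$$|D_\nu\Gamma_m(t)-D_\nu X_Z(t)|\le C_m\big\{m^{-1/2}(mt)^\xi+\min(t,\epsilon)\big\}+\eta_m(\epsilon)\,t.$$

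*Proof.* The left side is at most $2\sup_{s\le t}|\Gamma_m(s)-X_Z(s)|$. Let $\bar{\mathbf x}_{m,k}=k^{-1}\sum_{m<i\le m+k}\mathbf x_i$. Because the training residuals sum to zero,
$$\hat Q(m,k)=\sum_{i=m+1}^{m+k}\varepsilon_i-\frac km\sum_{i=1}^m\varepsilon_i-k(\bar{\mathbf x}_{m,k}-\bar{\mathbf x}_{0,m})^T(\hat{\boldsymbol\beta}_m-\boldsymbol\beta_0).$$
By (B.1), the supremum of $|\bar{\mathbf x}_{m,k}-\bar{\mathbf x}_{0,m}|$ is $O_P(1)$ over $k\ge1$ and $o_P(1)$ over $k\ge\epsilon m$. So for $k\le mt$ the last term, divided by $\sqrt m$, is at most $O_P(1)\min(t,\epsilon)+o_P(1)t$.

By (B.2), replacing the two sums by Wiener processes costs $O_P(1)m^{-1/2}(mt)^\xi+o_P(1)t$. Passing from $\lfloor ms\rfloor$ to $ms$ costs $O_P(1)m^{-1/2}(mt)^\xi$, since $\sup_{v\ge0}|W(v)-W(\lfloor v\rfloor)|/(1+v)^\xi<\infty$ a.s. ∎

*Proof of part a).* Choose $\bar\gamma\in[\xi,1/2)$ with $\gamma_m\le\bar\gamma$ for large $m$. The bound of Lemma 1, divided by $u_{\gamma_m}(t)$, is at most $C_m(m^{\bar\gamma-1/2}+\sqrt\epsilon)+\eta_m(\epsilon)$. Hence replacing $\Gamma_m$ by $X_Z$ in (8) costs $o_P(1)$.

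Now fix $(W,Z)$. Almost surely, $D_\nu X_Z/u_{\bar\gamma}$ is bounded and tends to $0$ at $t=0$, by the law of the iterated logarithm. Also $u_{\gamma_m}/u_\gamma\to1$ uniformly on $[a,\infty)$ for each $a>0$. So the supremum converges to $L_\nu(\gamma)$, and $T_\nu(m,\gamma_m)\to L_\nu(\gamma)$ in distribution.

It remains to exclude atoms. For almost every path $W$, the function $\ell(z)=\sup_tD_1X_z(t)/u_\gamma(t)$ is finite, positive, convex and nondecreasing. As $z\to-\infty$, $D_1X_z\to0$ uniformly on compact sets. For $z\le0$ the ratio $D_1X_z/u_\gamma$ is dominated by $D_1W/u_\gamma$, which vanishes at $0$ and at $\infty$. Thus $\ell(-\infty)=0$, and convexity forces $\ell$ to be strictly increasing. Therefore $L_1(\gamma)=\ell(Z)$ has no atoms. Neither has $L_2(\gamma)$, which is the maximum of two variables distributed as $L_1(\gamma)$. Uniformity follows from Pólya's theorem. ∎

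The next lemma is used in every two-sided calculation.

**Lemma 2.** *Let $X$ be continuous, and let $b$ be continuous, nondecreasing and positive on $(0,\infty)$. Suppose that $\tau=\inf\{t>0:D_2X(t)\ge b(t)\}$ lies in $(0,\infty)$. Then one of $D_1X(\tau)$ and $D_1(-X)(\tau)$ equals $b(\tau)$ and the other equals $0$.*

*Proof.* Both numbers are nonnegative and their maximum is $b(\tau)$. Their sum is the range of $X$ on $[0,\tau]$, which equals $\sup_{t\le\tau}D_2X(t)\le b(\tau)$. ∎

**Lemma 3.** *Let $\tau_c=\inf\{t:D_\nu W(t)\ge c\sqrt{1+t}\}$. As $c\to\infty$, $\psi(c)\log(1+\tau_c)$ converges in distribution to the exponential law with rate $\nu$.*

*Proof.* For $\lambda>0$ let $f$ solve $f''-yf'=2\lambda f$ with $f(0)=1$ and $f'(0)=0$. Then
$$f'(y)=2\lambda e^{y^2/2}\int_0^ye^{-v^2/2}f(v)\,dv,\tag{9}$$
and $f$ increases on $[0,\infty)$. The local martingale $(1+t)^{-\lambda}f(D_1W(t)/\sqrt{1+t})$ is bounded up to $\tau_c$. The time $\tau_c$ is finite by the law of the iterated logarithm.

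For $\nu=1$ the argument of $f$ at $\tau_c$ is $c$. For $\nu=2$ it is $c$ or $0$ by Lemma 2, and the map $W\mapsto-W$ swaps these cases while preserving $\tau_c$. Optional stopping therefore gives
$$E(1+\tau_c)^{-\lambda}=\frac{\nu}{\nu-1+f(c)}.$$

Take $\lambda=z\psi(c)$ with $z>0$, and let $I(y)=\sqrt{2\pi}\int_0^ye^{v^2/2}dv$. Then $I(c)\sim1/\psi(c)$. From (9) we get $f'\le\lambda I'f$, so $1\le f\le e^{\lambda I}$. Hence $f$ is bounded on $[0,c]$ uniformly in large $c$, and $f\to1$ locally uniformly.

The integral in (9) is thus bounded on $[0,c]$ and tends to $\sqrt{\pi/2}$ uniformly for $y\in[c/2,c]$. As $I(c/2)=o(I(c))$, we obtain $f(c)-1\sim\lambda I(c)\to z$. The Laplace transforms converge to $\nu/(\nu+z)$. ∎

By scaling, $V(x)=e^{x/2}D_\nu W(e^{-x})$ is a stationary process. For every interval $J$ and $c\ge1$,
$$P\Big(\sup_JV\ge c\Big)\le C(1+|J|)\,\psi(c).\tag{10}$$
To see this, cover $J$ by intervals of length $c^{-2}$. By Lévy's theorem and the reflection principle, each contributes at most $4\nu\bar\Phi(ce^{-1/(2c^2)})\le C\varphi(c)/c$.

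Let $0\le\delta_m\to0$ and $H_m\to\infty$, where $H_m=\infty$ is allowed if $\delta_m>0$. Put
$$\Lambda_m(c)=\int_0^{H_m}\psi(ce^{\delta_mx})\,dx.$$
On $[1,\infty)$ this function decreases continuously and strictly to $0$, and $\Lambda_m(c)\to\infty$ for fixed $c$. So for fixed $\lambda>0$ and large $m$ there is a unique $c_m\ge1$ with $\Lambda_m(c_m)=\lambda$, and $c_m\to\infty$.

**Lemma 4.** *Let $0\le x_m=O(\log c_m)$ and $M_m=\sup\{e^{-\delta_mx}V(x):x_m\le x\le H_m-x_m\}$. For all real $z$,*
$$P(M_m\le c_m+z/c_m)\to\exp(-\nu\lambda e^{-z}).$$

*Proof.* We drop the index from $c,\delta,H$ and write $r=\psi(c)$ and $c'=c+z/c$. Then $\psi(c')/r\to e^{-z}$.

*Step 1: normalization.* For $v\ge0$,
$$\psi(ce^v)/\psi(c)=\exp\{v-c^2(e^{2v}-1)/2\}\le e^{-(c^2-1)v}.\tag{11}$$
With $\vartheta_m=(c^2-1)\delta/r$ this gives
$$\lambda=\int_0^{rH}\frac{\psi(ce^{\delta y/r})}{\psi(c)}\,dy\le\min(rH,1/\vartheta_m).$$
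It suffices to consider subsequences along which $\vartheta_m\to\vartheta<\infty$ and $rH\to R\in[\lambda,\infty]$. The integrand then tends to $e^{-\vartheta y}$. If $\vartheta=0$, Fatou's lemma shows $R<\infty$. In all cases (11) and dominated convergence give
$$\lambda=\int_0^Re^{-\vartheta y}dy.\tag{12}$$

*Step 2: blocks.* Fix $0\le y<y'$. Let $J=[y/r,y'/r]$, $t_0=e^{-y'/r}$ and $\tilde W(t)=W(t_0+t)-W(t_0)$. On $J$ put $\tilde V(x)=e^{x/2}D_\nu\tilde W(e^{-x}-t_0)$. By scaling and Lemma 3,
$$P\Big(\sup_J\tilde V<c'\Big)=P\Big(\log(1+\tau_{c'})>\frac{y'-y}r\Big)\to\exp\{-\nu(y'-y)e^{-z}\}.\tag{13}$$
Moreover $0\le V(x)-\tilde V(x)\le e^{x/2}D_\nu W(t_0)$. For $x\le y'/r-4\log c$ this bound is at most $c^{-2}V(y'/r)=O_P(c^{-2})$. On the rest of $J$, (10) shows that $V<c-1$ with probability tending to one. Together with (13) this gives $\sup_JV=\sup_J\tilde V+o_P(1/c)$.

For blocks with disjoint interiors the processes $\tilde V$ are independent. So, for finitely many such blocks, the variables $c(\sup_JV-c)$ are asymptotically independent, with the limits in (13).

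*Step 3: the moving level.* Uniformly for bounded $y$,
$$c'e^{\delta y/r}=c+(z+\vartheta y+o(1))/c.$$
Fix $0\le y_0<y_1<\infty$. Bound this level from above and below on the cells of a partition of $[y_0,y_1]$, apply Step 2, and refine the partition. This yields
$$P\big(V(x)\le c'e^{\delta x}\text{ for all }x\in[y_0/r,y_1/r]\big)\to\exp\Big(-\nu e^{-z}\int_{y_0}^{y_1}e^{-\vartheta y}dy\Big).$$
Since $rx_m\to0$, the interval $[x_m,H-x_m]$ eventually contains $[y_0/r,y_1/r]$ whenever $0<y_0<y_1<R$. With (12) this proves the upper bound.

If $R<\infty$, the interval is eventually contained in $[0,y_1/r]$ for each $y_1>R$, which proves the lower bound. If $R=\infty$, then $\vartheta>0$. By (10) and (11), a crossing after $y_1/r$ has probability at most
$$C\psi(c')\sum_{n\ge0}e^{-(c'^2-1)\delta(y_1/r+n)}\to Ce^{-z-\vartheta y_1}/\vartheta.$$
Letting $y_1\to\infty$ gives the lower bound in this case too. ∎

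*Proof of part b).* Take $H_m=\log m$, so that $\Lambda_m$ is the fraction in the theorem. Fix $\lambda>0$, let $c=c_m$ be as above, and put $x_m=4(1-2\xi)^{-1}\log c$. Lemma 1 and $u_{\gamma_m}(t)\ge\sqrt{t(1+t)}$ give, uniformly in $t\ge1/m$,
$$\frac{|D_\nu\Gamma_m(t)-D_\nu W(t)|}{u_{\gamma_m}(t)}\le O_P(1)\Big\{(mt)^{\xi-1/2}+\sqrt{\tfrac t{1+t}}\Big\}.\tag{14}$$

First let $t=e^{-x}$ with $x_m\le x\le\log m-x_m$. Here the right side of (14) is $O_P(c^{-2})$, and
$$D_\nu W(t)/u_{\gamma_m}(t)=e^{-\delta_mx}V(x)\big(1+O(c^{-4})\big).$$
So this part of the supremum in (8) equals $M_m+O_P(c^{-2})$, where $M_m=c+O_P(1/c)$ by Lemma 4.

For the remaining $t$, the right side of (14) is $O_P(1)$. We have $\sup_{t\ge1}D_\nu W(t)/t=O_P(1)$. By (10), $V<c/2$ on $[0,x_m]\cup[\log m-x_m,\log m]$ with probability tending to one. These $t$ thus contribute at most $c/2+O_P(1)$ and can be discarded.

Finally, $\lambda\le\psi(c)\log m$ implies $c^2=O(\log\log m)$. Hence (B.4) gives $T_\nu(m,\gamma_m)=M_m+o_P(1/c)$, and Lemma 4 yields $P(T_\nu(m,\gamma_m)\le c_m)\to e^{-\nu\lambda}$. This holds for every $\lambda>0$. Both functions compared in the theorem are monotone in $c$, so the convergence is uniform. ∎

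### 5.2 Proof of Theorem 2

For $c=(x+B_m)/A_m$ one has $\psi(c)\log m\to e^{-x}$. So a) follows from Theorem 1 b).

For b), repeat the proof of Theorem 1 b) with $X_Z$ in place of $\Gamma_m$, with $t>0$ and $H_m=\infty$. The first term in (14) is then absent, and we obtain
$$\sup_{c\ge1}\big|F_{\nu,\gamma_m}(c)-\exp(-\nu\bar\Phi(c)/\delta_m)\big|\to0.$$
Therefore $\nu\bar\Phi(c_m)/\delta_m\to-\log(1-\alpha)$ and $c_m^2\sim2\log(1/\delta_m)$.

The function $\delta\log(1/\delta)\log m$ increases for small $\delta$. At $\delta=a/(\log m\log\log m)$ it tends to $a$, for each $a>0$. Hence $c_m^2\delta_m\log m\to2\kappa$. Mills' ratio now gives $\bar\Phi(c_mm^{\delta_m})/\bar\Phi(c_m)\to e^{-2\kappa}$, where the case $\kappa=\infty$ follows by monotonicity. The exponent in Theorem 1 b) thus tends to $(1-e^{-2\kappa})\log(1-\alpha)$. ∎

### 5.3 Proof of Theorem 3

For $\gamma<1/2$ let $b=cu_\gamma$ and $\tau=\inf\{t>0:D_\nu X_\mu(t)\ge b(t)\}$, which is a.s. positive. We indicate the drift by a subscript on $P$ and $E$. Since $b(t)/t\to c$, the time $\tau$ is a.s. finite for $\mu$ outside the closure of $I_\nu$. Conditioning on $Z$ and using the continuity of $F_{\nu,\gamma}$, we get
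$$1-F_{\nu,\gamma}(c)=\nu\bar\Phi(c)+\int_{I_\nu}\varphi(\mu)P_\mu(\tau<\infty)\,d\mu.\tag{15}$$

Now let $\gamma=0$, $\mu=c\theta\in I_\nu$ and $w\ge2-\theta$. Then $w-\theta>0$ and $w+\theta\ge2$. Put $U=\{\tau<\infty,\ Y(\tau)=b(\tau)\}$ and
$$\Psi(\theta,w)=\varphi(c\theta)\,E_{c\theta}\Big[\exp\Big(-\frac{c^2(1+\tau)}2\big\{(w-1)^2-(1-\theta)^2\big\}\Big);U\Big].$$
Thus $\Psi(\theta,2-\theta)=\varphi(\mu)P_\mu(U)$. For $\nu=2$, Lemma 2 and symmetry give $P_\mu(\tau<\infty)=P_\mu(U)+P_{-\mu}(U)$. So the integral in (15) is
$$c\int_{-\infty}^1\Psi(\theta,2-\theta)\,d\theta\quad(\nu=1),\qquad 2c\int_{-1}^1\Psi(\theta,2-\theta)\,d\theta\quad(\nu=2).\tag{16}$$

Consider Kennedy's local martingale
$$N(t)=e^{-c^2(w^2-\theta^2)(1+t)/2}\Big\{(w+\theta)e^{c(w-\theta)Y(t)}+(w-\theta)e^{-c(w+\theta)Y(t)}\Big\}.$$
At $Y(t)=c(1+t)$ the total exponents of its two terms are
$$-\frac{c^2(1+t)}2\big\{(w\mp1)^2-(1-\theta)^2\big\}\le0.$$
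It follows that $0\le N\le2w$ up to time $\tau$. Also $N(t)\to0$ a.s., because $Y(t)/t\to\mu^+<c$. Optional stopping, multiplied by $\varphi(c\theta)$, gives
$$2w\varphi(cw)=(w+\theta)\Psi(\theta,w)+(w-\theta)\Psi(\theta,w+2)+\varphi(c\theta)\,E_{c\theta}\big[N(\tau);\{\tau<\infty\}\setminus U\big].\tag{17}$$

*The one-sided case.* The last term of (17) vanishes. So $\Psi=f_c-\mathcal A_1\Psi$ on $\{\theta<1,\ w\ge2-\theta\}$, where $\mathcal A_1$ is the first summand in (1). Since $\Psi\ge0$ and $\mathcal A_1$ is a positive operator, $0\le\Psi\le f_c$. Iterating,
$$\Psi=\sum_{j<n}(-\mathcal A_1)^jf_c+(-1)^n\mathcal A_1^n\Psi,\qquad0\le\mathcal A_1^n\Psi\le\mathcal A_1^nf_c.\tag{18}$$
Direct multiplication gives
$$\mathcal A_1^{n-1}f_c(\theta,2-\theta)=\frac{(1-\theta)_{n-1}}{n!}\,(2n-\theta)\,\varphi\big(c(2n-\theta)\big).$$
Substitute $z=1-\theta$. From $\sum_j(z)_j2^{-j}/j!=2^z$ we get $(z)_{n-1}/n!\le2^{z+n-1}$. The integral of the last display is therefore at most $\int_{2n-1}^\infty2^vv\varphi(cv)\,dv$, which is summable in $n$.

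With (15), (16) and (18), this proves (2) and the alternating bounds. The first two terms of the series in (2) are $\varphi(c)/c$ and, after integration by parts, $-\bar\Phi(3c)/(2c^2)$. This proves (4) for $\nu=1$.

*The two-sided case.* On $\{\tau<\infty\}\setminus U$, Lemma 2 gives $Y(\tau)=0$, so $N(\tau)=2we^{-c^2(w^2-\theta^2)(1+\tau)/2}$. This event is the event $U$ for the path $-X_\mu$, which has drift $-\mu$. The number $w'=1+\sqrt{w^2+1+2\theta}$ satisfies
$$(w'-1)^2-(1+\theta)^2=w^2-\theta^2>0.$$
Hence $(-\theta,w')\in\mathcal E$, and the last term of (17) is $2w\Psi(-\theta,w')$. Thus $\Psi=f_c-\mathcal A\Psi$ on $\mathcal E$, and (18) holds with $\mathcal A$ in place of $\mathcal A_1$.

On $\mathcal E$ the two coefficients in (1) are at most $2$ and $3$. Also $w>1$, and $w'\ge w+1/2$ because $w+2\theta>0$. Consequently
$$0\le\mathcal A^nf_c\le3\cdot5^n\,\varphi\big(c(1+n/2)\big),$$
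which is summable. This proves (3) and the alternating bounds.

It remains to estimate the terms $n=0$ and $n=1$ of (3). The first equals $2\{\varphi(c)-\varphi(3c)\}/c$. For $w=2-\theta$ and $z=1-\theta$ we have $w'=1+\sqrt{4+z^2}$, so $w'^2\ge9+z^2$. The absolute value of the second term is thus at most
$$\frac{\bar\Phi(3c)}{c^2}+6c\,\varphi(3c)\int_0^\infty(1+z)e^{-c^2z^2/2}dz.$$
For $c\ge1$ the difference in (4) is therefore nonnegative and at most $\{2+\frac13+6(\sqrt{\pi/2}+1)\}\varphi(3c)<16\varphi(3c)$. ∎

### 5.4 Proof of Theorem 4

We keep $b$ and $\tau$ from (15). Constants may depend on $c,\gamma,\mu$. We have
$$b'(t)=c\,t^{\gamma-1}(1+t)^{-\gamma}(\gamma+t),\qquad b''(t)=-c\gamma(1-\gamma)\,t^{\gamma-2}(1+t)^{-1-\gamma}.$$
Thus $b$ is concave and $c\le b'(t)\le b(t)/t$.

**Lemma 5.** *For each $\mu<c$ there is an integrable function $\rho$ on $(0,\infty)$ such that, for $0\le s<t$ and $x\in\{0,b(s)\}$,*
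$$|K_\mu(s,x;t)|\le\rho(t)+C\,1_{\{t\le1\}}\,(t-s)^{-\gamma-1/2}.$$

*Proof.* Let $\omega=\min(1/2,1-\mu/c)$. For $x\ge0$ and $y\ge ch$,
$$2\mu y-\frac{((y+x+\mu h)^+)^2}{2h}\le-\frac{\omega^2y^2}{2h}.\tag{19}$$
For $\mu\ge0$ this holds because the left side is at most $-(y-\mu h)^2/(2h)$. For $\mu<0$, either $y+\mu h\ge y/2$ or $2\mu y\le-y^2/h$.

Take $y=b(t)$ and $h=t-s$, so that $|\mu|+b'(t)\le Cy/h$. By (19) and $\bar\Phi(z)\le e^{-(z^+)^2/2}$, the second line of (5) is bounded in absolute value by
$$C\big(yh^{-3/2}+y^2h^{-2}\big)e^{-\omega^2y^2/(2h)}\le C\,b(t)^{-2}e^{-\omega^2b(t)^2/(4t)}.$$
This is integrable since $\gamma<1/2$. The same bound covers the first line of (5) when $x=0$.

For $x=b(s)$ the first line vanishes if $\gamma=0$. If $\gamma>0$, put $\bar b=(b(t)-b(s))/h\ge b'(t)$. The first line is then nonnegative and at most
$$(\bar b-b'(t))\,h^{-1/2}e^{-\omega^2b'(t)^2h/2}.$$
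For $s\le t/2$ this is at most $Cb(t)t^{-3/2}e^{-\omega^2b'(t)^2t/4}$, which is integrable. For $s>t/2$ we have $\bar b-b'(t)\le Ch|b''(t)|$, which gives the bound
$$C\min\Big\{\frac{|b''(t)|}{b'(t)},\ \frac{|b''(t)|}{b'(t)^2\sqrt h}\Big\}.$$
For $t>1$ this is at most $Ct^{-3}$. For $t\le1$ it is at most $Ct^{-\gamma}h^{-1/2}\le Ch^{-\gamma-1/2}$. ∎

**Lemma 6.** *For $\mu\in I_\nu$ and $t>0$,*
$$P_\mu\big(\tau<t,\ Y(\tau)=b(\tau)\big)=\int_0^t\Big\{K_\mu(0,0;v)-E_\mu\big[K_\mu(\tau,Y(\tau);v);\ \tau<v\big]\Big\}\,dv.$$

*Proof.* By (7), the transition density $p=-\partial_yq$ of $Y$ is
$$p(h;x,y)=\varphi_h(y-x-\mu h)+e^{2\mu y}\Big\{\varphi_h(y+x+\mu h)-2\mu\bar\Phi\Big(\frac{y+x+\mu h}{\sqrt h}\Big)\Big\}.$$
For $y\ge b(t)$, the event $Y(t)>y$ implies $\tau<t$. The strong Markov property gives
$$q(t;0,y)=E_\mu\big[q(t-\tau;Y(\tau),y);\ \tau<t\big].\tag{20}$$
For $y>b(t)$ the $y$-derivative of the integrand is locally uniformly bounded, so we may differentiate. Now let $y\downarrow b(t)$. The first summand of $p$ increases, because $b(t)-Y(\tau)\ge c(t-\tau)>\mu(t-\tau)$. The other summands stay bounded by (19). Hence
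$$p(t;0,b(t))=E_\mu\big[p(t-\tau;Y(\tau),b(t));\ \tau<t\big].\tag{21}$$

Differentiation shows that $\partial_hq=\mu p-\frac12\partial_yp$. It also shows that $K_\mu(s,x;t)$ equals $(\mu-b'(t))p-\partial_yp$ evaluated at $(t-s;x,b(t))$.

Let either $s=x=0$, or $s>0$ and $x\in\{0,b(s)\}$. As $v\downarrow s$ we have $2q(v-s;x,b(v))\to1_{\{x>0\}}$. Integrating the derivative of this function over $(s,t)$ gives
$$2q(t-s;x,b(t))+\int_s^t(b'(v)-\mu)\,p(v-s;x,b(v))\,dv=1_{\{x>0\}}+\int_s^tK_\mu(s,x;v)\,dv.\tag{22}$$

By Lemma 2 we may insert $(s,x)=(\tau,Y(\tau))$ and take expectations on $\{\tau<t\}$. By (20), (21) and Tonelli's theorem, the left side becomes the left side of (22) at $s=x=0$. The corresponding right sides therefore agree. Lemma 5 justifies Fubini's theorem there, and the claim follows. ∎

*Proof of Theorem 4.* For $\nu=2$ let $\mathbf G$ be the row vector of the two sub-probability laws of $\tau$ on upward and downward crossings. For $\nu=1$ keep the first entry. Apply Lemma 6 to $X_\mu$ and, if $\nu=2$, to $-X_\mu$. By Lemma 2 this gives
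$$\mathbf G(dt)=\Big\{\mathbf a(t)-\int_{(0,t)}\mathbf G(ds)\,\mathbf K(s,t)\Big\}\,dt.\tag{23}$$

By Lemma 5, $\mathbf a$ is integrable and $B=\sup_s\int_s^\infty\|\mathbf K(s,t)\|\,dt$ is finite. Given $\epsilon>0$, the same lemma lets us split $(0,\infty)$ into finitely many intervals, say $l$, such that on each interval $J$
$$\sup_{s\in J}\int_{J\cap(s,\infty)}\|\mathbf K(s,t)\|\,dt\le\epsilon.$$
An increasing sequence changes interval fewer than $l$ times. Hence
$$\sup_s\int_{s<t_1<\dots<t_n}\|\mathbf K(s,t_1)\|\cdots\|\mathbf K(t_{n-1},t_n)\|\,dt_1\cdots dt_n\le\sum_{j<l}\binom njB^j\epsilon^{n-j}.$$
Since $\epsilon$ is arbitrary, the $n$th root of the left side tends to $0$. This proves the claims about $J_n$, and it shows that the remainder tends to $0$ when (23) is iterated. Thus $P_\mu(\tau<\infty)=\sum_{n\ge1}(-1)^{n-1}J_n(\mu)$, and (15) completes the proof. ∎

### 5.5 Proof of Theorem 5

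Let $c=(x+B_m)/A_m$, so $c^2\sim2\log\log m$. Take any sequence $n=n_m\to\infty$ and put $k=k^*-1+n$. By (B.2), with $m+k^*-1$ in place of $m$, the first $n$ errors after the change sum to $O_P(\sqrt n)$. With (B.1) and (B.3) this gives
$$\hat Q_2(m,k)\ge\Big|\sum_{i=m+k^*}^{m+k}\hat\varepsilon_i\Big|=n\big(|\mathbf d^T\boldsymbol\Delta|+o_P(1)\big).$$
For $n=m+k^*$ we have $c\,g_{1/2}(m,k)\le2cn/\sqrt m=o(n)$, which proves consistency.

If $k^*=O(m)$, take $n=\lceil a(c^2+c\sqrt{k^*})\rceil$ with $a\ge1$. For large $m$,
$$c\,g_{1/2}(m,k)\le Cc\big(\sqrt{k^*}+\sqrt n\big)\le2Cn/\sqrt a,$$
where $C$ does not depend on $a$. For $a$ large enough, $P(\tau(m)\le k)\to1$. ∎
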